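\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\title{Random Splits as Functions of Independent Draws:\\ An Optimal Chain-Free Sampler and Lower Bounds Beyond Two Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transductive Local Complexity bounds of Yang~\cite{Y} write a random train/test split as a function of independent draws and control its upper variance input by input. Chains among the draws cost a factor $Q$ of logarithmic size. We study how small this cost can be over all ways of generating the split. We construct an exact sampler, using the same draws, that achieves $Q=2$ at every input and for all sample sizes. It is $\sqrt2$-Lipschitz for Talagrand's convex distance, and no sampler has a smaller Lipschitz constant. The sampler used in~\cite{Y} does lose a factor $\log u/\log\log u$. We then show that a bounded cost is special to splits into two parts. With $n$ points, $u$ test points and a validation set of any size between $1$ and $u$, the best variance factor is $\min\{u,n/u\}^{\Theta(1)}$. For ordered samples it is at least $\sqrt u/3$, and when $u=n/2$ the squared Lipschitz constant is at least $(\log u)/10$. The lower bounds allow any number of independent variables with arbitrary finite ranges and distributions.
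\end{abstract}

\section{Introduction}

In transductive learning a fixed set of $n=m+u$ points is divided at random into $m$ training points and $u$ test points. The points in either part are dependent, so concentration inequalities for product measures do not apply directly. Following El-Yaniv and Pechyony~\cite{EP}, Yang~\cite{Y} generates the test set from $u$ independent draws $d=(d_1,\dots,d_u)$ by the partial Fisher--Yates shuffle RANDPERM. Let $g$ be the supremum of test loss minus training loss over a class whose second moments are at most $r$. For $u\le m$, the central estimate of~\cite[Section 5.2]{Y} bounds the Efron--Stein upper variance of $g$:
\begin{equation}\label{eq:yang}
V_+(g\mid d)\le \frac{8Q}{u}\,(t_u+3r)\qquad\text{if $d$ contains no chain of length $Q$.}
\end{equation}
Here $t_u$ is the supremum of the centered test averages of the squared losses, and a chain is a sequence $j_1<\dots<j_Q\le u$ with $d_{j_l}=j_{l+1}$. Averaging over chains gives a factor $\log_2(4u)$, which passes into the concentration inequality and the excess risk bounds of~\cite{Y}. The earlier analysis in~\cite{Y25} has $Q=2$, but requires $m\gg u^2$.

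The logarithm has since been removed from the tail bound by abandoning independent draws for a modified log-Sobolev inequality~\cite{Y26}; see also~\cite{Pol}. That leaves open how good the reduction to independent variables can be. A reduction with constant loss is stronger than any one tail bound, because it carries over every product-space inequality stated through the upper variance or the convex distance. We therefore ask how far (\ref{eq:yang}) can be improved when the sampler may be chosen freely, and for which sampling designs.

We give two answers.
\begin{enumerate}
\item For a train/test split, (\ref{eq:yang}) holds with $Q=2$ at every input once RANDPERM is replaced by a different function of the same draws (Theorem~\ref{thm:sampler}). The value $2$ is optimal in the sense of Theorem~\ref{thm:two}. The change of sampler is necessary (Proposition~\ref{prop:randperm}).
\item No such sampler exists once a second held-out set is added, even a single validation point (Theorem~\ref{thm:three}), or once the test points are ordered (Theorem~\ref{thm:ordered}). The loss then becomes polynomial.
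\end{enumerate}

Concentration without replacement has been studied through Hoeffding's comparison~\cite{TBK} and through inequalities on slices and permutations~\cite{Tal,Sam,SS,Pol}. Those works do not give a representation with bounded loss, and to our knowledge the representation and the lower bounds below are new. Our sampler borrows from Floyd's algorithm~\cite{BF} the idea of replacing a rejected draw by its own index. Floyd's algorithm accepts a draw that lands on an unused fallback index, and this again creates chains; see~\cite{Ting} for other samplers. The nearest lower bound we know is due to Alekseev et al.~\cite{AGMRS}, who show that sampling a permutation needs $(\log n)^{\Omega(1)}$ cell probes per output. Our measures count sensitivity rather than probes. One step in the proof of Theorem~\ref{thm:three} adapts the classical passage from certificates to decision trees~\cite{BI}.

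\subsection{Notations}
We write $[i:n]=\{i,\dots,n\}$ and $[n]=[1:n]$, and $\log$ is the natural logarithm. For a vector $x$, the restriction to a set $I$ of coordinates is $x_I$, and $x_{-i}$ omits coordinate $i$. The vector $x^{(i)}$ is obtained from $x$ by redrawing coordinate $i$ independently. The $i$-\emph{fiber} of $x$ consists of all vectors that agree with $x$ outside $i$. The upper variance of $F$ at $x$ is
\[
V_+(F\mid x)=\sum_i\E\big(F(x)-F(x^{(i)})\big)_+^2 .
\]

\section{Problem Setup}

Fix sizes $u_1,\dots,u_k\ge1$ and assume that $m=n-\sum_cu_c$ is at least $\sum_c u_c$. A \emph{split} is a tuple of disjoint sets $Z_1,\dots,Z_k\subseteq[n]$ with $|Z_c|=u_c$. The other $m$ points form the training set. We identify a split with its set of \emph{pairs} $\{(a,c):a\in Z_c\}$. A uniform split contains $e=(a,c)$ with probability $p_e=u_c/n$. We consider three designs.
\begin{itemize}
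\item The \emph{two-way split} has $k=1$ and $u_1=u$, and we write $a$ for $(a,1)$. If the test set is the larger part, the two parts exchange roles.
\item The \emph{three-way split} has a test set of size $u_1=u$ and a validation set of size $u_2=v\le u$.
\item The \emph{ordered sample} has $k=u$ parts of size one, which we call \emph{ranks}.
\end{itemize}
A \emph{sampler} consists of independent variables $X=(X_1,\dots,X_N)$ with finite ranges and a map $\Phi$ such that $\Phi(X)$ is a uniform split. The number $N$, the ranges and the distributions are unrestricted. Values of probability zero are discarded.

\section{Summary of Main Results}

\subsection{Basic Definitions}
For a function $h$ on pairs, put $S_h(x)=\sum_{e\in\Phi(x)}h(e)$.

\begin{definition}[Variance factor]
Let $\kappa(x)$ be the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
V_+(S_h\mid x)\le\kappa\,\big(S_{h^2}(x)+\E S_{h^2}\big)\qquad\text{for all } h.
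\end{equation}
Put $\kappa(\Phi)=\max_x\kappa(x)$, and let $\kappa^*$ be the infimum of $\kappa(\Phi)$ over all samplers of the design.
\end{definition}

The upper variance of a supremum is at most that of the function attaining it. So (\ref{eq:kappa}) for all $h$ is equivalent to the same bound for the suprema over all classes, and (\ref{eq:yang}) is a bound of this kind. The estimates of~\cite{Y} give $\kappa(d)\le4Q$ for RANDPERM when $d$ has no chain of length $Q$, and $\E\kappa(d)=O(\log u)$.

\begin{definition}[Lipschitz factor]
The convex distances on inputs and on splits are
\[
d_T(x,A)=\sup_{\beta}\min_{y\in A}\sum_{i:\,x_i\ne y_i}\beta_i,
\qquad
d_T(Z,B)=\sup_{\alpha}\min_{Z'\in B}\sum_{e\in Z\setminus Z'}\alpha_e,
\]
where $\alpha$ and $\beta$ range over nonnegative vectors of Euclidean norm at most one. Let $L(\Phi)$ be the least $L$ such that $d_T(\Phi(x),B)^2\le L\,d_T(x,\Phi^{-1}B)^2$ for all $x$ and all nonempty $B$. Let $L^*$ be its infimum over all samplers.
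\end{definition}

\begin{definition}[Certificates and multiplicity]
Put $A_e=\{x:e\in\Phi(x)\}$. An assignment of values to some coordinates \emph{certifies} $e$ if all its completions lie in $A_e$. A set $K$ of coordinates \emph{holds} $e$ at $x$ if $x\in A_e$ but $x_{[N]\setminus K}$ does not certify $e$. The \emph{multiplicity} of $\Phi$ is the largest number of single coordinates that hold one pair at one input. The sampler is \emph{one-exchange} if changing one coordinate removes at most one pair.
\end{definition}

RANDPERM, viewed as a sampler of sets, is one-exchange. The role of $Q$ in (\ref{eq:yang}) is to bound how many coordinates hold each test point.

\subsection{Main Results}
Table~\ref{tab} collects the results. The first two rows concern one particular sampler, and the others concern the best sampler for each design.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
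\hline
Design & Variance factor & Lipschitz factor\\
\hline
Two-way, RANDPERM~\cite{Y} & $\E\kappa(d)=O(\log u)$ & \\
Two-way, RANDPERM, $u=m$ (Prop.~\ref{prop:randperm}) & $\E\kappa(d)=\Omega(\log u/\log\log u)$ & \\
Two-way (Thms.~\ref{thm:sampler}, \ref{thm:two}) & $\kappa^*\le6$ & $L^*=2$\\
Three-way (Thm.~\ref{thm:three}) & $\kappa^*=\min\{u,n/u\}^{\Theta(1)}$ & \\
Ordered, $u=m$ (Thm.~\ref{thm:ordered}) & $\sqrt u/3\le\kappa^*\le2u$ & $L^*\ge(\log u)/10$\\
\hline
\end{tabular}
\caption{The cost of representing a random split by independent variables.}\label{tab}
\end{table}

\section{Upper and Lower Bounds for Samplers}

\subsection{The Chain-Free Sampler}
As in RANDPERM, let $d_1,\dots,d_u$ be independent with $d_i$ uniform on $[i:n]$. Call $i$ \emph{fresh} if $d_i>u$ and $d_i\notin\{d_1,\dots,d_{i-1}\}$. Define
\begin{equation}\label{eq:sampler}
\Phi(d)=\{d_i: i\text{ is fresh}\}\cup\{i\in[u]: i\text{ is not fresh}\}.
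\end{equation}

\begin{theorem}\label{thm:sampler}
Let $1\le u\le m$. The map (\ref{eq:sampler}) is a one-exchange sampler of the two-way split, with multiplicity at most $2$ and $L(\Phi)\le2$. For every $d$ and every $h$,
\begin{equation}\label{eq:var}
\sum_{i=1}^u\E\big(S_h(d)-S_h(d^{(i)})\big)^2\le
\min\big\{4S_{h^2}(d)+8\E S_{h^2},\ 6S_{h^2}(d)+6\E S_{h^2}\big\}.
\end{equation}
In particular $\kappa(\Phi)\le6$, and (\ref{eq:yang}) holds with $Q=2$ at every input.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $2\le u\le m$ and $m\ge3$. Every one-exchange sampler of the two-way split has multiplicity at least $2$. Every sampler of it has $L(\Phi)\ge2$. Hence $L^*=2$.
\end{theorem}

A finer analysis of RANDPERM could not have given a constant.

\begin{proposition}\label{prop:randperm}
Let $u=m$ be sufficiently large. With probability at least $1-5/\sqrt u$, RANDPERM satisfies $\kappa(d)\ge\frac13\lfloor\log u/(4\log\log u)\rfloor$.
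\end{proposition}

\subsection{Three-Way Splits}

\begin{theorem}\label{thm:three}
For the three-way split with $1\le v\le u$,
\[
\frac1{40}\min\Big\{u^{1/4},\ \frac nu,\ \Big(\frac nv\Big)^{1/9}\Big\}\ \le\ \kappa^*\ \le\ \min\Big\{4u,\ \frac{48n}u\Big\}.
\]
\end{theorem}

The lower bound is at least $\frac1{40}\min\{u,n/u\}^{1/9}$. So $\kappa^*$ stays bounded if and only if $\min\{u,n/u\}$ does, whatever the value of $v$. If $u\ge n^{4/5}$ and $v/n\le(u/n)^9$, the two sides have the same order $n/u$.

\medskip
\noindent\textbf{Roadmap of the Proof of Theorem~\ref{thm:three}.}
A small variance factor forces every pair in the output to have a short certificate, and limits the number of pairs that a small set of coordinates can hold. A point cannot be both a test point and a validation point, so certificates for the two roles must share a coordinate. This produces one coordinate that often holds a validation point. Starting from it, we locate a validation point by reading a small set $K$ of coordinates. The last block read could have selected any of many points. If all these points are put in the test set, then $K$ holds all of them, which is too many.

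\subsection{Ordered Samples}

\begin{theorem}\label{thm:ordered}
For the ordered sample with $5\le u\le m$,
\[
\frac{\sqrt u}3\le\kappa^*\le2u,\qquad L^*\ge\frac{u\log m}{5n}.
\]
\end{theorem}

For $u=m$ this gives $L^*\ge(\log u)/10$. Thus Talagrand's inequality for a random subset is a Lipschitz image of the inequality for product spaces, while the one for a random ordered sample is not.

\begin{remark}
The proof of the bound on $L^*$ uses only the entropy of the output. For $u=m$ it therefore gives $L=\Omega(\log u)$ also for maps whose output is within total variation distance $1/2$ of uniform. For such maps this order is attained. A network of independent random swaps of depth $D$ has $L\le2D$: give each swap the total weight of the ranks that pass through it. Czumaj~\cite{Cz} shows that depth $O(\log n)$ suffices.
\end{remark}

\section{Proofs}

The standard tools are stated in Appendix~\ref{app:tools}. Proposition~\ref{prop:randperm} and the upper bounds in Theorems~\ref{thm:three} and~\ref{thm:ordered} are proved in Appendix~\ref{app:proofs}.

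\subsection{Proof of Theorem~\ref{thm:sampler}}\label{sec:samplerproof}

\noindent\textbf{Step 1: Uniformity.}
Fix a set $Z$ of size $u$, and put $F=[u]\setminus Z$ and $t=|F|$. Then $\Phi(d)=Z$ if and only if the fresh indices are those of $F$ and they carry the $t$ elements of $Z\setminus[u]$. These values can be assigned in $t!$ ways. An index $i\in Z\cap[u]$ must take a value in $[i:u]$ or repeat an earlier fresh value. It therefore has
\[
(u-i+1)+|F\cap[i-1]|=u-|Z\cap[i-1]|
\]
choices. As $i$ runs through $Z\cap[u]$, these numbers are $u,u-1,\dots,t+1$. Every $Z$ thus has $u!$ preimages.

\medskip
\noindent\textbf{Step 2: Multiplicity.}
For $I\subseteq[u]$, define $\Phi(d_I)$ by applying (\ref{eq:sampler}) to the draws in $I$ alone. It consists of the values above $u$ in $d_I$, together with those $i\in I$ for which $d_i\le u$ or $d_i$ repeats an earlier draw in $I$. This set has $|I|$ elements and increases with $I$. Hence $\Phi(d)=\Phi(d_{-i})\cup\{o_i(d)\}$ for a single point $o_i(d)$. So $\Phi$ is one-exchange, and coordinate $i$ can hold only $o_i(d)$. Explicitly,
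\[
o_i(d)=\begin{cases}
i&\text{if $i$ is not fresh},\\
j&\text{if $i$ is fresh and $j$ is the next index with $d_j=d_i$},\\
d_i&\text{if $i$ is fresh and its value is never repeated}.
\end{cases}
\]
A point above $u$ equals $o_i(d)$ for at most one $i$. A point $j\le u$ can equal $o_i(d)$ only if $i=j$ or $i$ is the first occurrence of $d_j$. The multiplicity is therefore at most $2$.

\medskip
\noindent\textbf{Step 3: The variance bound.}
Write $o_i=o_i(d)$ and $o_i'=o_i(d^{(i)})$. A redrawn coordinate takes any given value with probability at most $1/m$. For $a>u$, the event $o_i'=a$ requires the new draw to equal $a$. For $a\le u$, it requires either that $i<a$ and the new draw equals $d_a$, or that $i=a$ and the new draw lies in $[a:u]\cup\{d_1,\dots,d_{a-1}\}$. The last set has at most $u$ elements. Thus, for every point $a$,
\begin{equation}\label{eq:rates}
|\{i:o_i=a\}|\le2,\qquad\sum_i\Pr[o_i'=a]\le\frac{2u}m\le\frac{4u}n.
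\end{equation}
It follows that $\sum_ih(o_i)^2\le2S_{h^2}(d)$ and $\sum_i\E h(o_i')^2\le4\E S_{h^2}$. Now $S_h(d)-S_h(d^{(i)})=h(o_i)-h(o_i')$, and $(y-z)^2$ is at most both $2y^2+2z^2$ and $3y^2+\frac32z^2$. This proves (\ref{eq:var}).

The test loss of $h$ minus its training loss is $(1/u+1/m)(S_h-\E S_h)$, and $1/u+1/m\le2/u$. Applying the first bound in (\ref{eq:var}) to a maximizer gives $V_+(g\mid d)\le16(t_u+3r)/u$, which is (\ref{eq:yang}) with $Q=2$.

\medskip
\noindent\textbf{Step 4: The convex distance.}
Fix $d$ and nonnegative weights $\alpha$ on $\Phi(d)$. If $d_i\le u$, put $\beta_i=\alpha_i$. If a value $b>u$ is drawn at the indices $i_1<\dots<i_t$, these draws contribute the points $a_1=i_2,\dots,a_{t-1}=i_t$ and $a_t=b$. Put $\beta_{i_1}=\alpha_{a_1}$ and $\beta_{i_l}=\max\{\alpha_{a_{l-1}},\alpha_{a_l}\}$ for $l\ge2$. Then $\|\beta\|^2\le2\|\alpha\|^2$.

Let $d'$ agree with $d$ exactly on $I$, so that $\Phi(d')\supseteq\Phi(d_I)$. In the group above, let $i_f$ be the first index in $I$, with $f=t+1$ if there is none. The points of the group missing from $\Phi(d_I)$ are the $a_l$ with $l<f$, and the $a_{l-1}$ with $l>f$ and $i_l\notin I$. Charge each of them to the corresponding $i_l$. A missing point $i$ with $d_i\le u$ is charged to $i$. Only changed coordinates are charged, each at most once, so
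\[
\sum_{a\in\Phi(d)\setminus\Phi(d')}\alpha_a\le\sum_{i\notin I}\beta_i .
\]
Minimizing over $d'\in\Phi^{-1}B$ and maximizing over $\alpha$ gives $L(\Phi)\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{lemma}\label{lem:L}
Let $\Phi$ be a sampler of any design, and let $T\subseteq\Phi(x)$. Suppose that for each $i$ in a set $I$, some change of coordinate $i$ removes at least $t\ge1$ pairs of $T$. Then $|I|\,t^2\le L(\Phi)|T|$. In particular, the multiplicity and the number of pairs removed by one change are at most $L(\Phi)$.
\end{lemma}
\begin{proof}
Let $B$ consist of the outputs after these changes. Then $d_T(x,\Phi^{-1}B)\le\sup_\beta\min_{i\in I}\beta_i=|I|^{-1/2}$. Equal weights on $T$ give $d_T(\Phi(x),B)\ge t|T|^{-1/2}$. For the last sentence, take $|T|=1$, or take $|I|=1$ and let $T$ be the removed set.
\end{proof}

By Lemma~\ref{lem:L}, a sampler with $L(\Phi)<2$ is one-exchange and has multiplicity at most $1$. We suppose that such a sampler exists and derive a contradiction.

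Fix $x$. Every other output on the $i$-fiber of $x$ has the form $\Phi(x)-a+b$. Two such outputs are themselves one exchange apart, so they share $a$ or share $b$. Hence they all share $a$, or they all share $b$. Call $i$ \emph{wide} if they share $a$ and there are $b_i\ge2$ choices of $b$. If $i$ is not wide and holds $q_i$ points, its fiber has at most $1+q_i\le2^{q_i}$ outputs.

\medskip
\noindent\textbf{Step 1: Two wide coordinates cannot insert the same point.}
Consider a square of inputs obtained by varying two coordinates between two values each. Since the multiplicity is at most $1$,
\begin{equation}\label{eq:square}
\text{the output at a corner is contained in the union of the outputs at the two adjacent corners.}
\end{equation}
Suppose that a wide coordinate $i$ can exchange $a$ for $b$ or for $c\ne b$, giving inputs $y_b$ and $y_c$. Suppose that another wide coordinate $i'$ can exchange $a'$ for $b$, giving an input $w$. Note that $a\ne a'$. Let $z_b$ and $z_c$ combine the change in $w$ with those in $y_b$ and $y_c$.

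Applying (\ref{eq:square}) at $w$ in the square $x,y_c,z_c,w$ gives $b\in\Phi(z_c)$. Since $b\notin\Phi(y_c)$ and $\Phi$ is one-exchange, $\Phi(z_c)\subseteq\Phi(y_c)+b$. Hence $a\notin\Phi(z_c)$. Applying (\ref{eq:square}) at $z_b$ in the square $y_b,y_c,z_c,z_b$ gives $a\notin\Phi(z_b)$. By symmetry $a'\notin\Phi(z_b)$. Finally, (\ref{eq:square}) at $z_b$ in the square $x,y_b,z_b,w$ gives $\Phi(z_b)\subseteq\Phi(x)+b$. So $|\Phi(z_b)|\le u-1$, which is impossible.

\medskip
\noindent\textbf{Step 2: Counting outputs.}
Let $t$ coordinates be wide at $x$. Each holds one point, so the other coordinates hold at most $u-t$ points in total. By Step 1, $\sum b_i\le m$. Let $\nu_i(x)$ be the number of outputs on the $i$-fiber of $x$. The inequality of arithmetic and geometric means gives
\[
\prod_i\nu_i(x)\le2^{u-t}\Big(1+\frac mt\Big)^t<\prod_{l=1}^u\Big(1+\frac ml\Big)=\binom nu ,
\]
where $(1+m/t)^t=1$ if $t=0$. To see the second inequality, note that the factors with $l\le t$ are at least $1+m/t$ and the others are at least $2$. The comparison is strict at $l=1$ if $t\ne1$, and at $l=2$ if $t=1$. The display holds for every $x$, contradicting Lemma~\ref{lem:entropy}. \qed

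\subsection{Proof of the Lower Bound in Theorem~\ref{thm:three}}

The first lemma applies to every design.

\begin{lemma}\label{lem:cert}
Let $\kappa=\kappa(\Phi)$, and assume that $p_e\le1/10$ and $\kappa p_e\le1/10$ for all pairs $e$.
\begin{enumerate}
\item[(a)] If a partial assignment $\xi$ does not certify $e$, then $\Pr[A_e\mid\xi]\le\kappa p_e$.
\item[(b)] Every $x\in A_e$ has a restriction to at most $2\kappa$ coordinates that certifies $e$.
\item[(c)] At any input, one coordinate holds at most $3\kappa/2$ pairs, and a set $K$ holds at most $2\kappa|K|$ pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Taking $h=-\one_{\{e\}}$ in (\ref{eq:kappa}) gives $\sum_i\Pr[x^{(i)}\in A_e]\le\kappa p_e$ for every $x\notin A_e$. Put $\theta=\Pr[A_e\mid\xi]<1$. The Efron--Stein inequality for $-\one_{A_e}$, conditionally on $\xi$, gives $\theta(1-\theta)\le(1-\theta)\kappa p_e$.

(b) Let $C$ be minimal such that $x_C$ certifies $e$, and let $Y$ be a random completion of $x_C$. For $i\in C$, the vector $Y^{(i)}$ is a random completion of $x_{C\setminus\{i\}}$. By (a) it lies outside $A_e$ with probability at least $0.9$. Taking $h=\one_{\{e\}}$ in (\ref{eq:kappa}) at $Y$ and averaging gives $0.9|C|\le1.1\kappa$.

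(c) Let $T$ be the set of pairs held by $i$ at $x$. By (a), redrawing $i$ removes at least $0.9|T|$ of them on average. Taking $h=\one_T$ gives $(0.9|T|)^2\le1.1\kappa|T|$, so $|T|\le3\kappa/2$. A change of one coordinate removes only pairs that it holds. Redrawing all of $K$ therefore removes at most $3\kappa|K|/2$ pairs. By (a), it removes each pair held by $K$ with probability at least $0.9$. This gives the second bound.
\end{proof}

Now let $\Phi$ sample the three-way split, and put $\kappa=\kappa(\Phi)$ and $s=2\lceil\kappa\rceil$. The Efron--Stein inequality for $\one_{A_e}$ gives $p_e(1-p_e)\le2\kappa p_e$. So $\kappa\ge1/4$ and $s\le8\kappa$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
s^4<u,\qquad s<\frac n{5u},\qquad s^9<\frac n{32v}.
\end{equation}
Under (\ref{eq:assume}), Lemma~\ref{lem:cert} applies, and $\eps:=\kappa v/n<1/(64s^8)$. Call $(b,2)$ a \emph{validation pair}. By Lemma~\ref{lem:cert}(a), a validation pair has conditional probability at most $\eps$ given any assignment that does not certify it.

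\begin{lemma}\label{lem:heavy}
Let $G_i$ be the set of inputs at which coordinate $i$ holds a validation pair. Some coordinate $i_*$ has $\Pr[G_{i_*}]\ge1/s^2$.
\end{lemma}
\begin{proof}
Fix a point $b$ and a certificate for $(b,1)$ on a set $C$ with $|C|\le s$. Put $f=\one_{A_{(b,2)}}$. No assignment outside $C$ certifies $(b,2)$, because it can be completed by the certificate for $(b,1)$. So $\E[f\mid X_{[N]\setminus C}]\le0.1$ always, and the Efron--Stein inequality gives
\[
0.9\,\frac vn\le\E\Var(f\mid X_{[N]\setminus C})\le\sum_{i\in C}\E\Var(f\mid X_{-i}).
\]
Suppose that $f$ is not constant on an $i$-fiber. Then its variance there is at most $\eps$. Moreover, the validation set varies on that fiber while its size does not, so the whole fiber lies in $G_i$. Hence $0.9v/n\le\eps\sum_{i\in C}\Pr[G_i]$. Some $i$ therefore has $\Pr[G_i]\ge0.9/(\kappa s)\ge1/s^2$.
\end{proof}

Write $G=G_{i_*}$. For each $x\in G$, fix a validation pair $e(x)$ held by $i_*$, and a set $C(x)$ of at most $s$ coordinates on which $x$ certifies $e(x)$. Necessarily $i_*\in C(x)$. The next lemma says that these sets cannot be spread out, since otherwise many of them could be made to occur together and would overload $i_*$.

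\begin{lemma}\label{lem:hit}
Let $\xi$ be an assignment on a set $I\ni i_*$ that certifies no validation pair. There is a set $J\subseteq[N]\setminus I$ with $|J|\le s^2$ such that
\[
\Pr\big[X\in G,\ C(X)\cap J=\emptyset\mid\xi\big]\le\eta:=\frac1{2s^3}.
\]
\end{lemma}
\begin{proof}
Suppose not. Let $M=4s^4$, and let $X^1,\dots,X^M$ be independent random completions of $\xi$. When $X^t\in G$, write $e_t=e(X^t)$ and $P_t=C(X^t)\setminus I$, and let $\pi_t$ be the restriction of $X^t$ to $P_t$.

Go through $t=1,\dots,M$ in order. \emph{Accept} $t$ if fewer than $s$ indices have been accepted, $X^t\in G$, and $P_t$ is disjoint from the sets $P_l$ accepted earlier. These earlier sets cover at most $s^2$ coordinates. So until $s$ indices are accepted, each trial succeeds with conditional probability more than $\eta$. The expected number of trials needed is at most $s/\eta=M/2$. By Markov's inequality, $s$ indices are accepted with probability at least $1/2$.

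Let $w_0$ be $\xi$ with coordinate $i_*$ left unassigned. Let $w_l$ be the union of $w_0$ with the $\pi_t$ for accepted $t\le l$. We bound the probabilities of two bad events.

First, two accepted indices may have $e_l=e_t$. This requires $X^l\in A_{e_t}$, which given $X^t$ has probability at most $\eps$. Summing over $l$ and $t$ gives at most $M^2\eps$.

Second, $w_M$ may certify $e_t$ for some accepted $t$. The assignment $w_0\cup\pi_t$ does not certify $e_t$, because it is a restriction of $X^t_{-i_*}$ and $i_*$ holds $e_t$ at $X^t$. So there is an accepted $l\ne t$ such that $\zeta=w_{l-1}\cup\pi_t$ does not certify $e_t$ while $\zeta\cup\pi_l$ does. Fix $t$ and $l$, and condition on $X^t$ and $X^1,\dots,X^{l-1}$. This determines $e_t$ and $\zeta$, and leaves the law of $X^l$ unchanged. The event is possible only if $X^t\in G$ and $\zeta$ is consistent and does not certify $e_t$. In that case complete $\zeta$ to $Y$, using an independent value at $i_*$ and the values of $X^l$ at the other free coordinates. Then $Y$ is a random completion of $\zeta$. On the event in question, $P_l$ is disjoint from the domain of $\zeta$, so $Y$ extends $\zeta\cup\pi_l$ and lies in $A_{e_t}$. This has probability at most $\eps$. Summing over $l$ and $t$ again gives at most $M^2\eps$.

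Since $2M^2\eps=32s^8\eps<1/2$, some outcome has $s$ accepted indices and avoids both bad events. It gives $s$ distinct validation pairs, each certified by $w_M\cup\xi$ and none certified by $w_M$. Let $Y$ be a random completion of $w_M\cup\xi$. Each of these pairs $e$ is held by $i_*$ at $Y$ unless $Y_{-i_*}$ certifies it, and this has probability at most $\Pr[A_e\mid w_M]\le0.1$. So at some input $i_*$ holds at least $0.9s>3\kappa/2$ pairs. This contradicts Lemma~\ref{lem:cert}(c).
\end{proof}

\noindent\textbf{Locating a validation point.}
We read $X$ in at most $s$ rounds. Put $I_0=\emptyset$ and $I_1=\{i_*\}$. In round $l$ we read $X_{I_l}$, and we stop if it certifies a validation pair. Otherwise we put $I_{l+1}=I_l\cup J$, where $J$ is given by Lemma~\ref{lem:hit} for $\xi=X_{I_l}$.

Suppose that $X\in G$ and every set $J$ used meets $C(X)$. Then every round reveals a new element of $C(X)$, so we stop by round $s$. Lemmas~\ref{lem:heavy} and~\ref{lem:hit} show that we stop with probability at least $1/s^2-s\eta=1/(2s^2)$. Hence, in some round $l$, we stop with probability at least $1/(2s^3)$.

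Consequently there is a value $\xi$ of $X_{I_{l-1}}$ that certifies no validation pair, and such that the set $K=I_l$ determined by it satisfies
\[
\Pr[X_K\text{ certifies a validation pair}\mid\xi]\ge\frac1{2s^3},\qquad|K|\le1+(s-1)s^2\le s^3.
\]

\noindent\textbf{Overloading $K$.}
Let $D$ be the set of points $b$ such that some assignment on $K$ certifies $(b,2)$. A union bound gives $|D|\eps\ge1/(2s^3)$, so $|D|>s^4$. Also $u>s^4$, and every split is an output of $\Phi$. So there is an input $x$ whose test set contains more than $s^4$ points of $D$. Each of them can be turned into a validation point by changing $x$ on $K$ alone. Thus $K$ holds more than $s^4\ge2\kappa|K|$ pairs at $x$. This contradicts Lemma~\ref{lem:cert}(c) and completes the proof. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:ordered}}

Each point is either empty or occupied by one rank. Let $R_i(x)$ be the set of points whose state is not constant on the $i$-fiber of $x$.

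\begin{lemma}\label{lem:range}
If a sampler of the ordered sample has multiplicity at most $s$, then $\sum_i|R_i(x)|\le3sn$ for every $x$.
\end{lemma}
\begin{proof}
We show that each point $a$ lies in $R_i(x)$ for at most $3s$ coordinates $i$. If $a$ is occupied at $x$, there are at most $s$. Suppose that $a$ is empty and there are $t\ge1$ such coordinates. For each of them, choose an input $y^i$ in its fiber at which $a$ is occupied, say by rank $j(i)$.

Coordinate $i$ holds the pair of rank $j(i)$ at $x$, so each rank equals $j(i)$ for at most $s$ coordinates. At least $t(t-s)/2$ sets $\{i,i'\}$ therefore have $j(i)\ne j(i')$. When both changes are made, one of the two ranks is not at $a$. So either $i'$ holds $(a,j(i))$ at $y^i$, or $i$ holds $(a,j(i'))$ at $y^{i'}$. Each $y^i$ accounts for at most $s$ sets in this way. Hence $t(t-s)/2\le ts$, and $t\le3s$.
\end{proof}

\noindent\textbf{The variance factor.}
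Put $\kappa=\kappa(\Phi)$. If $\kappa>n/10$, then $\kappa>u/5\ge\sqrt u/3$. Otherwise Lemma~\ref{lem:cert} applies, with $p_e=1/n$. A coordinate that holds a pair belongs to each of its certificates, so the multiplicity is at most $2\kappa$.

Let $q_i(x)$ be the number of pairs held by $i$ at $x$. The Efron--Stein inequality gives $p_e(1-p_e)\le\sum_i\Pr[i\text{ holds }e]$. Summing over $e$, we find an input $x$ with $\sum_iq_i(x)\ge0.9u$.

Fix $i$. Let $T$ consist of the pairs $(a,j)\notin\Phi(x)$ such that $a\in R_i(x)$ and $i$ holds the pair of rank $j$ at $x$. Then $|T|\le q_i(x)|R_i(x)|$. By Lemma~\ref{lem:cert}(a), $\Phi(x^{(i)})$ contains at least $0.9q_i(x)$ pairs of $T$ on average. Taking $h=-\one_T$ in (\ref{eq:kappa}) gives $0.81q_i(x)^2\le\kappa|T|/n$. Hence $|R_i(x)|\ge0.81nq_i(x)/\kappa$. Summing over $i$ and using Lemma~\ref{lem:range} gives $0.729\,un/\kappa\le6\kappa n$. So $\kappa\ge\sqrt u/3$.

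\medskip
\noindent\textbf{The Lipschitz factor.}
Put $L=L(\Phi)$. Fix $x$, and let $\ell_i$ be the largest number of ranks moved by a change of coordinate $i$. An output on the $i$-fiber is determined by the old positions of the moved ranks, their new positions, and a bijection between these two subsets of $R_i(x)$. So the fiber has $\nu_i(x)\le4^{|R_i(x)|}\ell_i!$ outputs.

By Lemma~\ref{lem:L}, the multiplicity is at most $L$ and $|\{i:\ell_i\ge t\}|\le Lu/t^2$. Using Lemma~\ref{lem:range} and $\sum_{t\ge2}t^{-2}\log t<1$, we obtain
\[
\sum_i\log\nu_i(x)\le3Ln\log4+Lu\sum_{t\ge2}\frac{\log t}{t^2}\le5Ln .
\]
Lemma~\ref{lem:entropy} now gives $u\log m\le\log(n!/m!)\le5Ln$. \qed

\section{Applications}

By Theorem~\ref{thm:sampler}, inequalities for independent variables apply to a train/test split with no exceptional event and no relabeling. We give two examples.

Let $\cH$ be a class of functions on $[n]$ with $|h|\le H_0$ and $n^{-1}\sum_ah(a)^2\le r$. Let $g$ be the supremum over $\cH$ of the test average minus the training average, where $u$ and $m$ are now arbitrary. Put $p=\min\{u,m\}$, let $Z$ be the smaller part, and let
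\[
\fR=\E\sup_{h\in\cH}\Big(\frac1p\sum_{a\in Z}h(a)^2-\frac1n\sum_ah(a)^2\Big)
\]
be the transductive complexity of the squared class.

\begin{corollary}\label{cor:conc}
For every $t>0$, with probability at least $1-e^{-t}$,
\[
g\le\E g+8\sqrt{\frac{(3r+\fR)t}p}+\frac{8\sqrt2H_0t}p .
\]
\end{corollary}
\begin{proof}
Replace $\cH$ by its closure, and generate $Z$ by (\ref{eq:sampler}). Put $W=\sup_hS_{h^2}$, so that $\E W\le p(\fR+r)$. Applying (\ref{eq:var}) and (\ref{eq:rates}) to maximizers gives
\[
V_+(g)\le\frac{16}{p^2}(W+2pr),\qquad V_+(W)\le2H_0^2W.
\]
Put $\theta=\sqrt{32}H_0/p$ and $\sigma^2=16(3r+\fR)/p$. By (\ref{eq:blm5}), $\log\E e^{\lambda V_+(g)/\theta}\le\lambda\sigma^2/(\theta(1-\lambda\theta))$. By (\ref{eq:blm2}), for $0<\lambda<1/(2\theta)$,
\[
\log\E e^{\lambda(g-\E g)}\le\frac{\sigma^2\lambda^2}{(1-\lambda\theta)^2}\le\frac{\sigma^2\lambda^2}{1-2\lambda\theta}.
\]
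Chernoff's bound gives the deviation $2\sigma\sqrt t+2\theta t$.
\end{proof}

This is the concentration inequality of~\cite{Y} without the logarithm. A bound of the same order is already in~\cite{Y26}, where the deviation is $c_0\sqrt{rt/p}+c_0\fR/2+(16H_0+c_0/2)t/p$ with $c_0=\sqrt{219}$. The deviation in Corollary~\ref{cor:conc} is at most $\sqrt{192rt/p}+4\fR+(8\sqrt2H_0+4)t/p$, so each coefficient is somewhat smaller.

\begin{corollary}
Let $Z$ be a uniform $u$-subset of $[n]$ with $u\le n/2$. Every nonempty family $B$ of $u$-subsets satisfies $\Pr[Z\in B]\;\E\exp(d_T(Z,B)^2/8)\le1$.
\end{corollary}
\begin{proof}
Apply (\ref{eq:tal}) to $\Phi^{-1}B$ and use $L(\Phi)\le2$.
\end{proof}

Inequalities of this form are known from the symmetric group~\cite{Tal,Sam}, where they have the exponent $1/16$. Here the inequality follows from the product case alone. We do not claim that the exponent $1/8$ is optimal.

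\section{Conclusion}
The chain parameter of~\cite{Y} can be lowered from logarithmic size to $2$, at every input, and no one-exchange sampler does better. A validation set or an ordering of the test points makes the variance factor polynomial for every sampler, in the ranges given by Theorems~\ref{thm:three} and~\ref{thm:ordered}.

These lower bounds concern reductions to independent variables that hold at every input. They do not say that concentration fails for these designs; it is known to hold~\cite{Tal,SS}. Two questions remain. The exponents in Theorems~\ref{thm:three} and~\ref{thm:ordered} do not match in general. We also do not know how small the average $\E\kappa(X)$ can be for a three-way split.

\appendix
\section{Mathematical Tools}\label{app:tools}

Let $F$ be a function of finitely many independent variables with finite ranges. The Efron--Stein inequality states that
\[
\Var F\le\sum_i\E\Var(F\mid X_{-i})=\E V_+(F).
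\]
By~\cite[Theorem 2]{BLM}, for $\theta>0$ and $0<\lambda<1/\theta$,
\begin{equation}\label{eq:blm2}
\log\E e^{\lambda(F-\E F)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\E e^{\lambda V_+(F)/\theta}.
\end{equation}
By~\cite[Theorem 5]{BLM}, if $V_+(F)\le aF$ with $a>0$, then for $0<\lambda<1/a$,
\begin{equation}\label{eq:blm5}
\log\E e^{\lambda F}\le\frac{\lambda\E F}{1-a\lambda}.
\end{equation}
Talagrand's inequality~\cite[Theorem 4.1.1]{Tal} states that, for every nonempty set $A$ of inputs,
\begin{equation}\label{eq:tal}
\Pr[X\in A]\;\E\exp\big(d_T(X,A)^2/4\big)\le1 .
\end{equation}
The following is a standard consequence of the tensorization of entropy.

\begin{lemma}\label{lem:entropy}
Let $\nu_i(x)$ be the number of outputs of a sampler on the $i$-fiber of $x$. For some $x$, the product $\prod_i\nu_i(x)$ is at least the number of splits.
\end{lemma}
\begin{proof}
Let $\mathsf H$ denote Shannon entropy and $\mathsf I$ mutual information, and put $Z=\Phi(X)$. The chain rule and independence give
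\[
\mathsf H(Z)=\sum_i\mathsf I(Z;X_i\mid X_{[i-1]})\le\sum_i\mathsf I(Z;X_i\mid X_{-i})=\sum_i\mathsf H(Z\mid X_{-i})\le\E\sum_i\log\nu_i(X).\qedhere
\]
\end{proof}

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:randperm}}
RANDPERM starts from the array $(1,\dots,n)$, swaps positions $t$ and $d_t$ for $t=1,\dots,u$, and outputs the first $u$ entries. Say that a value \emph{visits} $t$ if it is in position $t$ just before swap $t$. Put $\ell=\lfloor\log u/(4\log\log u)\rfloor$. Let $Y$ be the number of values that visit at least $\ell$ indices $t\le u/2$.

Take $\ell$ consecutive blocks of $b=\lfloor u/(2\ell)\rfloor$ indices at the start of $[u]$, and choose $j_1<\dots<j_\ell$ with one index in each block. Suppose that $d_{j_l}=j_{l+1}$ for all $l<\ell$, and that no other $d_t$ with $t<j_\ell$ equals the first $j_l$ above $t$. Then the first $\ell$ visits of the value $j_1$ are $j_1,\dots,j_\ell$. This has probability at least
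\[
n^{1-\ell}\prod_{t\le u}\Big(1-\frac1{n-t+1}\Big)=\frac{n^{1-\ell}}2 .
\]
For a fixed $j_1$ these events are disjoint. Hence $\E Y\ge u(b/n)^\ell\ge u(5\ell)^{-\ell}\ge u^{3/4}$ for large $u$.

Changing one draw alters the trajectories of at most three values, so $\Var Y\le9u/2$ by the Efron--Stein inequality. Chebyshev's inequality gives $\Pr[Y=0]\le5/\sqrt u$.

Suppose that a value $a$ visits $t\le u/2$. Redrawing $d_t$ sends it to a uniform position in $[t:n]$, and the later swaps apply a fixed permutation of these positions. So $a$ is then selected with probability $(u-t+1)/(n-t+1)$, which lies in $[1/3,1/2]$. Let $a$ have $\ell$ such visits. If $a$ is in the output, then $h=\one_{\{a\}}$ in (\ref{eq:kappa}) gives $\ell/2\le3\kappa(d)/2$. Otherwise $h=-\one_{\{a\}}$ gives $\ell/3\le\kappa(d)/2$. In both cases $\kappa(d)\ge\ell/3$. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:three} and~\ref{thm:ordered}}
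Let a single coordinate be the whole split, and put $w=\sum_cu_c$. By the Cauchy--Schwarz inequality,
\[
V_+(S_h\mid x)\le2S_h(x)^2+2\E S_h^2\le2w\big(S_{h^2}(x)+\E S_{h^2}\big).
\]
This gives the bounds $4u$ and $2u$.

For the bound $48n/u$, generate the validation set $V$ by (\ref{eq:sampler}) from draws $d_1,\dots,d_v$. Let $\tau$ be the product of the disjoint transpositions $(i\ d_i)$ over fresh $i$, so that $\tau([v])=V$. Independently generate a $u$-subset $U_0$ of $[v+1:n]$ by the same method, and let the test set be $U=\tau(U_0)$. Given $V$, the set $U$ is a uniform $u$-subset of its complement.

Write $h_c=h(\cdot,c)$. We bound the sum over all coordinates of the expected squared changes of $\sum_{a\in U}h_1(a)$. By (\ref{eq:var}), the coordinates of $U_0$ contribute at most $9\|h_1\|^2$. A point $a>v$ lies in $U$ if and only if $a\in U_0$ and $a\notin V$. A point $j\le v$ lies in $U$ if and only if $d_j\in U_0$ and $j\notin V$. So redrawing $d_i$ changes $U$ only within $\{i,o_i,o_i'\}$, in the notation of Section~\ref{sec:samplerproof}. By (\ref{eq:rates}), these coordinates contribute at most $3(1+2+2)\|h_1\|^2$. The total is at most $24\|h_1\|^2$.

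Applying (\ref{eq:var}) to $\sum_{a\in V}h_2(a)$ and using $(y+z)^2\le2y^2+2z^2$, we conclude that
\[
V_+(S_h\mid x)\le48\|h_1\|^2+12\Big(\sum_{a\in V}h_2(a)^2+\frac vn\|h_2\|^2\Big)\le\frac{48n}u\big(S_{h^2}(x)+\E S_{h^2}\big).\qed
\]

\end{document}
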